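# On positive volatility and optimal estimation for long-memory LARCH processes

Claude

*Autonomous unpublished manuscript*

A linear ARCH (LARCH) process with weights $cj^{d-1}$, $c>0$, $0<d<\frac12$, has long memory in volatility. Beran and Schützner [*Bernoulli* **15** (2009) 1057–1081] asked how far the rate $n^{1/2-d}$ for estimating its parameter vector can be improved. For innovations with a regular density and a finite fourth moment, we show that the minimax rate is exactly $(n\ln^2n)^{1/2-d}$, the slowest coordinate being the intercept. The minimax constant has a phase transition. Let $-m$ be the lower end of the support of the innovations. If $mc<2^{d-1}$, the volatility is strictly positive with all negative moments finite, although the weights are not summable, and we find the constant explicitly. If $mc>2^{d-1}$ and the innovations are unbounded above with all moments finite, the volatility changes sign and the constant is multiplied by at most $(2d/(2d+1))^{2-4d}$. For Gaussian innovations and small $c$, we prove that this factor is exact.

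## 1. Introduction

The LARCH model of Robinson (1991) combines long memory with a volatility that is a function of past returns (Giraitis *et al.* (2000)). Two features make its statistical theory difficult. The volatility may come close to zero, and the unobserved returns preceding the sample lose their influence very slowly. We show that these two features together determine how accurately the model can be estimated.

The process is the stationary solution of

$$X_t=\varepsilon_t\sigma_t,\tag{1}$$

$$\sigma_t=a+\sum_{j=1}^\infty b_jX_{t-j}.\tag{2}$$

The following assumptions hold throughout.

(A1) The $\varepsilon_t$ are i.i.d. with a continuous distribution, $E\varepsilon_t=0$, $E\varepsilon_t^2=1$ and $E\varepsilon_t^4<\infty$.

(A2) $a>0$ and $b_j=cj^{d-1}$, where $c>0$, $0<d<\frac12$ and $b=\sum b_j^2<1$.

Where stated, we also assume regularity of the density.

(D) $\varepsilon_t$ has a bounded density $f$ that is positive and continuously differentiable on an open interval $I$ and zero elsewhere. Moreover, $\int(\sqrt{sf(sx)}-\sqrt{f(x)})^2dx\le C(s-1)^2$ for all $s>0$.

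We write $\nu=1-2d$, $v^2=EX_t^2=a^2/(1-b)$ and $m=-\operatorname{ess\,inf}\varepsilon_t\in(0,\infty]$.

Beran and Schützner (2009) estimated $\theta=(d,c,a)$ from $X_1,\dots,X_n$ by a smoothed pseudo-likelihood. They obtained every polynomial rate below $n^{1/2-d}$ and left the best possible rate as an open problem. Grublytė *et al.* (2017) met the same barrier for quadratic ARCH processes. Models of finite order were treated by Francq and Zakoïan (2010) and Truquet (2014). Bardet (2023) states a $\sqrt n$-rate under long memory, but this cannot hold for the intercept (see Remark 2).

Our results are expressed in terms of

$$V_n=c^2v^2\,\Gamma(\nu)\Gamma(\nu+1)\left(\frac{\pi^2}{n\ln^2n}\right)^{\nu}.\tag{3}$$

Under (D), the local minimax risk for $a$, with truncated quadratic loss, has the exact order $V_n$, while $c$ and $d$ can be estimated faster. If $mc<2^{d-1}$, the risk is asymptotically $d^{-2\nu}V_n$. If $mc>2^{d-1}$ and $\varepsilon_t$ is unbounded above with all moments finite, it is at most $(d+\frac12)^{-2\nu}V_n$. Equality holds for Gaussian innovations and small $c$.

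The reason is as follows. The sample determines the sum of $a$ and the contribution of the unobserved past with polynomial accuracy. That contribution is analytic in $t$ and tends to zero. The sum can therefore be extrapolated, and the extrapolation is reliable up to times of order $n\ln^2n$. Zeros of $\sigma_t$ improve the accuracy and extend this range by a constant factor.

Several tools are borrowed. Stable extrapolation of analytic functions is studied by Demanet and Townsend (2019). The renewal representation in Section 2.2 is the chaos expansion of the pinning model (Caravenna *et al.* (2017)). It is closely related to the integrated ARCH processes of Giraitis *et al.* (2018). Our lower tail bound follows an argument of Talagrand that Carmona and Hu (2002) applied to polymers. Averaging a negative power over a single variable comes from Aizenman and Molchanov (1993), and coupling by feedback from Hairer (2002).

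Section 2 studies small values of $\sigma_t$. Section 3 contains the estimators and the lower bound. Section 4 lists what remains open, and four lemmas are proved in the Appendix. We put $\mathcal F_t=\sigma(\varepsilon_s,s\le t)$ and denote generic constants by $C$. "With high probability" means with probability tending to one.

## 2. Negative moments and positivity

The process is proportional to $a$, so we take $a=1$ in this section. Call $Y=y+\sum_{k\ge1}y_kX_{-k}$, with square summable coefficients, a *linear form*. Substituting (1) and (2) repeatedly gives

$$Y=S_j+\sum_{k>j}z_{k,j}X_{-k},\qquad j\ge0.\tag{4}$$

Here $S_0=y$, $z_{k,0}=y_k$ and, with $z_j=z_{j,j-1}$,

$$S_j=S_{j-1}+\varepsilon_{-j}z_j,\qquad z_{k,j}=z_{k,j-1}+b_{k-j}\varepsilon_{-j}z_j.$$

Let $\mathcal G_j=\sigma(\varepsilon_{-1},\dots,\varepsilon_{-j})$. Then $S_j=E(Y|\mathcal G_j)$ and $\sum Ez_j^2=\operatorname{var}Y$. Given $\mathcal G_j$, the variable $Y$ again has the law of a linear form. As a function of $\varepsilon_{-j}$ alone, it is affine with slope $z_j\sigma_{-j}$.

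For $Y=\sigma_0$, the martingale $S_j$ is the part of the Volterra series with total lag at most $j$, as in Proposition 1 of Beran and Schützner (2009). An omitted term of order $l$ has a step longer than $j/l$. Hence

$$E(\sigma_0-S_j)^2\le\sum_{l\ge1}lb^{l-1}\sum_{i>j/l}b_i^2\le Cc^2(1+j)^{-\nu}.\tag{5}$$

By continuity of the innovation law, $\{\sigma_t=0\}\subset\{\sigma_{t-1}=0\}$ almost surely. Ergodicity and $E\sigma_t=1$ then give $\sigma_t\ne0$ almost surely. Conditioning on all but the most recent innovation that occurs in it shows that every non-zero linear form is almost surely non-zero.

### 2.1. A negative moment

**Proposition 1.** *If $\varepsilon_t$ has a bounded density, there is $q>0$ such that $E|Y|^{-q}<\infty$ for every non-zero linear form $Y$.*

**Proof.** Let $Q_j=E(Y^2|\mathcal G_j)$ and normalize so that $Q_0=1$. Split $X_t$ into a bounded martingale difference and one with small variance. Burkholder's inequality for the first part shows that the variables $Y^2$ are uniformly integrable. Thus $P(Y^2\ge\frac14)\ge2\gamma$, with $\gamma>0$ independent of $Y$.

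Let $T$ be the first $j$ with $Q_j\le\rho:=\gamma/4$. Markov's inequality gives $P(Y^2\ge\frac14,T<\infty)\le\gamma$, so $P(T<\infty)\le1-\gamma$.

We next bound the undershoot. In the conditional $L^2$-norm, $Q_j=\|A+\varepsilon_{-j}A'\|^2$, where $\|A\|^2+\|A'\|^2=Q_{j-1}$ and $\|A'\|^2=v^2z_j^2$. Put $\pi_j=v^2z_j^2/Q_{j-1}$. For $x\le1/16$, the event $Q_j\le xQ_{j-1}$ confines $\varepsilon_{-j}$ to an interval of length $2(x/\pi_j)^{1/2}$. If $\pi_j\le\frac12$, it also forces $|\varepsilon_{-j}|\ge\pi_j^{-1/2}/4$. Its conditional probability is therefore at most

$$C\min\{(x/\pi_j)^{1/2},\pi_j^2\}\le Cx^{1/5}\pi_j.$$

Since $E\sum_{j\le T}\pi_j\le v^2/\rho$, we get $P(T<\infty,Q_T\le x\rho)\le Cx^{1/5}$. For small $q$, independent of $Y$, it follows that

$$E(Q_T^{-q/2};T<\infty)\le1-\gamma/2.$$

Restart at $T$ and iterate. After the last finite stopping time, $Q_j$ never falls by a further factor $\rho$, and $Q_j\to Y^2$. Hence $E|Y|^{-q}\le\rho^{-q/2}\sum_{k\ge0}(1-\gamma/2)^k$. $\square$

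### 2.2. Positivity

**Proposition 2.** (a) *If $mc<2^{d-1}$, then $P(\sigma_t\le e^{-x})\le Ce^{-x^2/C}$ for $x>0$. In particular, $\sigma_t>0$ almost surely and all its negative moments are finite.*

(b) *If $mc>2^{d-1}$ and $\varepsilon_t$ is unbounded above, then $P(\sigma_t<0)>0$.*

**Proof.** (a) Put $m'=2^{d-1}/c>m$, $u_0=1$ and $u_j=m'b_j=(2j)^{d-1}$. This sequence is bounded and satisfies $u_j^2\le u_{j-1}u_{j+1}$. By the theorem of Kaluza (1928), there is a renewal set $\mathcal S$ with $P(j\in\mathcal S)=u_j$.

Let $\xi_i=1+\varepsilon_{-i}/m'$, so that $\xi_i\ge\xi_*:=1-m/m'>0$. Expanding the product shows that, for $Y=\sigma_0$,

$$S_j=E_{\mathcal S}\prod_{i\in\mathcal S,\,1\le i\le j}\xi_i.$$

Thus $S_j>0$ and $\ln S_j$ is convex and increasing in $(\ln\xi_i)$. For two configurations $\xi$ and $\xi'$, this yields

$$\ln S_j(\xi')\ge\ln S_j(\xi)-\sum_i\alpha_i(\xi)1\{\xi_i\ne\xi_i'\},\qquad\alpha_i=\frac{\xi_i\ln(\xi_i/\xi_*)}{S_j}\frac{\partial S_j}{\partial\xi_i}.$$

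The derivative equals $m'z_iE(\sigma_{-i}|\mathcal G_j)$ and does not depend on $\xi_i$. Hence $E(S_j^2\sum\alpha_i^2)\le C$. The Paley–Zygmund inequality gives $P(S_j\ge\frac12)\ge1/(4v^2)$. For large $C_1$, the set $A=\{S_j\ge\frac12,\sum\alpha_i^2\le C_1^2\}$ therefore has probability at least $1/(8v^2)$.

Every point of $A$ has convex distance at least $x/C_1$ from $A'=\{S_j\le e^{-x}/2\}$. For product measures, Talagrand (1995) proves that $P(A')P(\text{convex distance to }A'\ge t)\le e^{-t^2/4}$. Thus $P(A')\le8v^2e^{-x^2/(4C_1^2)}$. Now let $j\to\infty$.

(b) We have $E(\sigma_0|\mathcal G_2)=1+c\varepsilon_{-1}+c\varepsilon_{-2}(2^{d-1}+c\varepsilon_{-1})$, which is negative with positive probability. $\square$

***Remark 1.*** The standardized gamma law with shape 4 satisfies (D) and has $m=2$. Its threshold is $c=2^{d-2}$. At the values $c=0.2$ and $d\in\{0.1,0.2\}$ used by Beran and Schützner (2009), this law gives a strictly positive volatility.

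### 2.3. Gaussian innovations

**Proposition 3.** *Let $\varepsilon_t$ be standard normal. There is $c^*(d)>0$ such that, for $c\le c^*(d)$, we have $E|\sigma_t|^{-q}<\infty$ for all $0<q<1$.*

**Proof.** Constants depend only on $d$. Write $E_t=E(\cdot|\mathcal F_{t-1})$ and put

$$\rho_t=|\sigma_t|+|E_t\sigma_{t+1}|,\qquad\ell_t=E_t\sigma_{t+2}-2^{d-1}E_t\sigma_{t+1},$$

$$\Psi_t(p)=\rho_t^{1/2-p}(|\sigma_t|^{-1/2}+|\ell_t|^{-1/2}).$$

Let $x=\sigma_{t+1}$. Then $E_{t+1}\sigma_{t+2}=\ell_t+2^{d-1}x$ and $\ell_{t+1}=(3^{d-1}-4^{d-1})(x-x_0)$, where $x_0$ is $\mathcal F_{t-1}$-measurable. For $\frac34\le p\le\frac54$, it follows that

$$\Psi_{t+1}(p)\le C(|x|+|\ell_t|)^{1/2-p}(|x|^{-1/2}+|x-x_0|^{-1/2}).$$

The conditional density of $x$ is at most $C/(c|\sigma_t|)$ everywhere and at most $C/(c\rho_t)$ on $|x|\le\rho_t/4$. For $\frac34\le p<1$, we obtain

$$E_t\Psi_{t+1}(p)\le\frac{C|\sigma_t|^{-p}}{c(1-p)},\qquad E_t|\sigma_{t+1}|^{-p}\le\frac{C\rho_t^{-p}}{c(1-p)}\le\frac{C\Psi_t(p)}{c(1-p)}.\tag{6}$$

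Splitting the integral at $|x|=\rho_t/4$ also gives

$$E_t\Psi_{t+1}(\tfrac54)\le\frac Cc\big(\rho_t^{-1}|\ell_t|^{-1/4}+\rho_t^{-3/4}|\sigma_t|^{-1/2}\big)\le\frac Cc\Psi_t(\tfrac54).\tag{7}$$

Now use (4) with $Y=\sigma_0$. Let $j^*$ be the largest element of $\{0,1,2,4,8,\dots\}$ that is smaller than $j$. Put $\kappa_j=\gamma(1+j^*)^{-\nu/4}(2-1/j)$, with $\gamma$ so small that $\sum_{k\ge0}\kappa_{2^k}\le\frac12$. Let $T$ be the first $j$ with $|S_j-S_{j^*}|>\kappa_j$. If $T=\infty$, then $\sigma_0\ge\frac12$. If $T=j$, then $|\varepsilon_{-j}z_j|\ge\gamma j^{-3}$, because the thresholds increase strictly within each dyadic block.

By Gaussian hypercontractivity, the $L^r$-norm of $S_j-S_{j^*}$ is at most its $L^2$-norm with $c$ replaced by $c\sqrt{r-1}$. Take $r=400/\nu$ and $c$ small. Then (5) and Markov's inequality give $P(T=j)\le C(c/j)^{100}$.

Given $\mathcal G_{j-1}$, the event $T=j$ is empty or says that $\varepsilon_{-j}$ lies in a union $J$ of two half-lines. For the normal density, $\sup_J(1+|x|)^3f(x)\le CP(\varepsilon_0\in J)^{1/2}$. We integrate over $\varepsilon_{-j}$, in which $\sigma_0$ has slope $z_j\sigma_{-j}$, and use $|z_j|^{-1}\le j^3|\varepsilon_{-j}|/\gamma$. The result is

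$$E(|\sigma_0|^{-p};T=j\,|\,\mathcal F_{-j-1})\le\frac{Cj^3}{1-p}(c/j)^{50}|\sigma_{-j}|^{-p}.$$

Combining this with (6), and separately iterating (7), gives

$$E(\Psi_1(p);T=j\,|\,\mathcal F_{-j-2})\le\frac{Cc^{48}j^{-47}}{(1-p)^3}\Psi_{-j-1}(p),$$

$$E(\Psi_1(\tfrac54)\,|\,\mathcal F_{-j-2})\le(C/c)^{j+2}\Psi_{-j-1}(\tfrac54).$$

Choose $p=1-1/(4j+4)$ and apply Hölder's inequality with weight $1/(j+2)$ on the second bound. Then

$$E(\Psi_1(1);T=j\,|\,\mathcal F_{-j-2})\le Ccj^{-2}\Psi_{-j-1}(1).$$

On $T=j$, restart the construction $j+2$ steps earlier. For small $c$, the number $\mathcal N$ of restarts is almost surely finite, and $\Lambda_k=E(\Psi_1(1);\mathcal N\le k)$ satisfies $\Lambda_k\le\Lambda_0+\frac12\Lambda_{k-1}$.

Also $\Lambda_0<\infty$. Indeed, on $\sigma_0\ge\frac12$, we may interpolate between (6) and (7) with an arbitrarily small weight on (7). Only a small negative moment of $\ell_0$ is then needed, and Proposition 1 supplies it. Thus $E\rho_1^{-1}\le E\Psi_1(1)<\infty$, and (6) completes the proof. $\square$

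## 3. Estimation

The true parameter is now $\theta_0=(d_0,c_0,a_0)$, and $\nu$ and $V_n$ refer to it unless $d$ is being varied. The estimators use the following bounds.

(B) There are known constants with $0<d_l\le d_0\le d_u<\frac12$, $0<c_l\le c_0\le c_u$ and $a_0<a_u$.

### 3.1. Estimation by extrapolation

Fix $\delta\in(0,1)$ and $\epsilon>0$. Put $n_0=\lceil\delta n\rceil$, $n_1=n-n_0$ and $x_t=(t-n_0)/n_1$. Define

$$Y_t(d)=\sum_{j=1}^{t-1}j^{d-1}X_{t-j},\qquad R(x,d)=\sum_{k\ge0}(n_0+k+n_1x)^{d-1}X_{-k}.$$

Then $\sigma_t=g(x_t)+c_0Y_t(d_0)$, where $g=a_0+c_0R(\cdot,d_0)$. We first estimate the function $g$.

Let $K=\lceil2\ln n/\ln(1+\delta)\rceil$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. Call $\vartheta=(d,c,P)$ *admissible* if $d$ and $c$ obey the bounds in (B) and $P$ is a polynomial of degree at most $K$ with $\|P\|\le a_u$. Put $|\vartheta|=|d|+|c|+\|P\|$ and $s_t(\vartheta)=P(x_t)+cY_t(d)$. With the contrast of Beran and Schützner (2009), define

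$$(\hat d,\hat c,\hat P)=\arg\min_\vartheta\sum_{t=n_0+1}^n\left\{\frac{X_t^2+\epsilon}{s_t^2(\vartheta)+\epsilon}+\ln(s_t^2(\vartheta)+\epsilon)\right\}.$$

To extract the intercept, let $F_\nu(u)=\Gamma(\nu+1)(2/u)^\nu J_\nu(u)$, where $J_\nu$ is the Bessel function. For $\lambda>0$, put

$$\tau=\frac2\pi\lambda\ln n,\qquad\Phi(z)=F_\nu(\tau\operatorname{arsinh}\sqrt z)=\sum_k\Phi_kz^k.\tag{8}$$

With $(\cdot)_k$ denoting the rising factorial, define

$$W_{d,\lambda}\Big(\sum_kp_kx^k\Big)=\sum_k\frac{(-1)^kk!}{(1-d)_k}\Phi_kp_k,\qquad\hat a=W_{\hat d,(1-\delta)\hat d}(\hat P).$$

**Theorem 1.** *Under* (A1), (A2) *and* (B), *for every $\eta>0$,*

$$|\hat d-d_0|+|\hat c-c_0|+\|\hat P-g\|=O_P(n^{-1/2+\eta}),\tag{9}$$

*and*

$$V_n^{-1/2}(\hat a-a_0)\xrightarrow{d}N\big(0,(1-\delta)^{-3\nu}d_0^{-2\nu}\big).$$

*Both statements remain true along sequences of intercepts tending to $a_0$.*

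**Proof.** Let $\vartheta_0$ and $H_t$ be as in Lemma 1, and write $r=|\vartheta-\vartheta_0|$. Put

$$u_t=\ln\frac{\sigma_t^2+\epsilon}{s_t^2(\vartheta)+\epsilon},\qquad\xi_t=\frac{(\varepsilon_t^2-1)\sigma_t^2}{\sigma_t^2+\epsilon}\ge-1,\qquad k(u)=\tfrac13\min(u^2,1).$$

The $t$th term of the contrast, minus its value at $\sigma_t$, is $(1+\xi_t)(e^{u_t}-1)-u_t$. At $\vartheta_0$ these differences sum to $o_P(1)$. Since $e^u-1\ge u+k(u)$, the minimizer satisfies

$$\sum k(u_t)\le|\mathcal M(\vartheta)|+o_P(1),\qquad\mathcal M(\vartheta)=\sum\xi_t(u_t+k(u_t)).$$

The function $u_t$ is $CH_t$-Lipschitz in $\vartheta$. With high probability, the quadratic variations of the martingale $\mathcal M(\vartheta)$ therefore satisfy, for all $\vartheta$,

$$[\mathcal M]+\langle\mathcal M\rangle\le C(r+n^{-1})^2\sum(1+\varepsilon_t^4)H_t^2\le(r+n^{-1})^2n\ln n.$$

Theorem 2.1 of Bercu and Touati (2008) states that

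$$P(|\mathcal M|\ge x,\ [\mathcal M]+\langle\mathcal M\rangle\le y)\le2e^{-x^2/(2y)}.$$

Apply it, given $\mathcal F_0$, on an $n^{-2}$-net of the admissible set. Such a net has $\exp(O(\ln^2n))$ points. Passing to the nearest net point, we get $|\mathcal M(\vartheta)|\le r\sqrt n\ln^2n+1$ for all $\vartheta$, with high probability.

On the other hand, Lemma 1(b) gives $\sum k(u_t)\ge n^{1-2\eta}r^2/C$ whenever $r\ge1/n$. As $\eta$ is arbitrary, (9) follows.

Let $\lambda=(1-\delta)d_0$. By (9), Lemma 1(a) and Lemma 2(a),

$$\hat a-W_{d_0,\lambda}(g)=O_P(n^{\lambda-1/2+2\eta}),$$

which is $o_P(V_n^{1/2})$ for small $\eta$. Lemma 2(b) gives the limit. Changing the intercept only multiplies the process by a constant, so all the estimates are uniform for intercepts near $a_0$. $\square$

### 3.2. Estimation from the zeros of the volatility

A return must be small whenever the volatility is small. We use this to refine the first step. Take a non-random $n^{-2}$-net, with $\exp(O(\ln^2n))$ points, of the pairs $(d,P)$ with $d\in[d_l,d_u]$, $\deg P\le K$ and $\|P\|\le a_u/c_l$. Among its points within $n^{-1/4}$ of $(\hat d,\hat P/\hat c)$, let $(\tilde d,\tilde P)$ minimize

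$$\max\{|X_t|:\ n_0<t\le n,\ |P(x_t)+Y_t(d)|\le n^{-1}\ln^3n\},\tag{10}$$

where $\max\emptyset=0$. Put $\tilde a=\hat c\,W_{\tilde d,(1-\delta)(\tilde d+1/2)}(\tilde P)$.

**Theorem 2.** *Assume* (A1), (A2), (B) *and* (D). *Let $\varepsilon_t$ be unbounded above with all moments finite, and let $mc_0>2^{d_0-1}$. Then*

$$V_n^{-1/2}(\tilde a-a_0)\xrightarrow{d}N\big(0,(1-\delta)^{-3\nu}(d_0+\tfrac12)^{-2\nu}\big),$$

*also along sequences of intercepts tending to $a_0$.*

**Proof.** The value of $\varepsilon_{t-1}$ that would make $\sigma_t$ vanish is $\varepsilon_t^*=\varepsilon_{t-1}-\sigma_t/(c_0\sigma_{t-1})$. It is $\mathcal F_{t-2}$-measurable. By Proposition 2(b) and ergodicity, the event $\sigma_{t-1}>0>\sigma_t$ has positive probability. On this event $\varepsilon_t^*>\varepsilon_{t-1}$, so $\varepsilon_t^*\in I$. Hence, for some compact $I'\subset I$ and some $C$, the event

$$A_t=\{C^{-1}\le|\sigma_{t-1}|\le C,\ \varepsilon_t^*\in I'\}\in\mathcal F_{t-2}$$

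has positive probability.

For a net point, put $r=|(d,c_0,c_0P)-\vartheta_0|$ and $D_t=\sigma_t-c_0(P(x_t)+Y_t(d))$. The term in $X_{t-1}$ cancels, so $D_t$ is $\mathcal F_{t-2}$-measurable. By (9), we need only consider $r\le Cn^{-1/4}$.

Call $t$ *useful* if $A_t$ occurs and $n^{-2\eta}r\le|D_t|\le r/\gamma$. By Lemma 1(b), with high probability every net point with $r\ge1/n$ has at least $\gamma n$ useful times.

At a useful time, the constraint in (10) says that $\varepsilon_{t-1}$ lies in an interval of length at least $\ln^3n/(Cn)$, at distance $o(1)$ from $I'$. Given $\mathcal F_{t-2}$, the probability that this happens and that $|\varepsilon_t|\ge1$ is at least $\ln^3n/(Cn)$. Treat even and odd times separately. The probability of $\gamma n$ useful times without such a success is at most $2\exp(-\ln^3n/C)$. A union bound over the net shows that, with high probability, (10) is at least

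$$n^{-2\eta}r-c_0n^{-1}\ln^3n$$

at all the points considered.

At the net point closest to the truth, $\max|D_t|=O_P(n^{-3/2})$. There (10) is $O_P(n^{-1+\eta})$, since $\varepsilon_t$ has all moments. As $\eta$ is arbitrary, we conclude that

$$|\tilde d-d_0|+\|c_0\tilde P-g\|=O_P(n^{-1+\eta})\qquad\text{for all }\eta>0.$$

Let $\lambda=(1-\delta)(d_0+\frac12)$. Lemma 2(a) and (9) give $\tilde a-W_{d_0,\lambda}(g)=O_P(n^{\lambda-1+2\eta}+n^{-1/2+\eta})$, which is $o_P(V_n^{1/2})$ for small $\eta$. Lemma 2(b) completes the proof. $\square$

### 3.3. Lower bound and minimax constants

Keep $c_0$, $d_0$ and $f$ fixed. Let $P_a$ be the law of $(X_1,\dots,X_n)$ when the intercept is $a$. For an estimator $T_n$, define

$$\mathcal R_n(T_n,B)=\sup_{|a-a_0|\le B\sqrt{V_n}}E_a\min\{(T_n-a)^2/V_n,\,4B^2\}.$$

**Theorem 3.** *Assume* (A1), (A2), (D) *and $E|\sigma_t|^{-q}<\infty$ for some $q\in(0,2]$. Then, even if $c_0$, $d_0$ and $f$ are known,*

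$$\lim_{B\to\infty}\liminf_{n\to\infty}\inf_{T_n}\mathcal R_n(T_n,B)\ge\Big(d_0-\frac12+\frac1q\Big)^{-2\nu}.$$

**Proof.** We use a finite-difference form of the van Trees inequality (compare Gill and Levit (1995)). Fix $\lambda>d_0-\frac12+1/q$. Write $a=a_0+u\lambda^{-\nu}\sqrt{V_n}$ and $B'=B\lambda^\nu$. Give $u$ the prior density $\cos^2(\pi u/(2B'))/B'$ on $[-B',B']$.

Let $p(u,x)$ be the joint density of $u$ and the sample, and put $p_h(u,x)=p(u+h,x)$ for $h>0$. Let $T$ be the estimator of $u$ induced by $T_n$, truncated to $[-B',B']$, and let $r_n^2$ be its Bayes quadratic risk. The Cauchy–Schwarz inequality gives

$$h=\int(T-u)(p_h-p)\le\|\sqrt{p_h}-\sqrt p\|_2\,(2r_n+h).$$

The shift of the prior contributes at most $\pi h/(2B')$ to this norm. By Lemma 4, the shift of the sampling law contributes asymptotically at most $(2-2e^{-h^2/8})^{1/2}\le h/2$. The lemma applies at every $u$, because the affinity depends only on the ratio of the two intercepts.

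Letting $n\to\infty$ and then $h\to0$, we get $\liminf r_n\ge(1+\pi/B')^{-1}$. Finally, $\mathcal R_n(T_n,B)\ge\lambda^{-2\nu}r_n^2$. $\square$

The minimax constant is $\mathcal R^*=\inf_{(T_n)}\lim_{B\to\infty}\limsup_{n\to\infty}\mathcal R_n(T_n,B)$. Our main result now follows.

**Theorem 4.** *Assume* (A1), (A2), (B) *and* (D).

(a) *We have $0<\mathcal R^*\le d_0^{-2\nu}$. The local minimax rate for $a$, and for $\theta$, is $(n\ln^2n)^{1/2-d_0}$.*

(b) *If $mc_0<2^{d_0-1}$, then $\mathcal R^*=d_0^{-2\nu}$.*

(c) *If $mc_0>2^{d_0-1}$ and $\varepsilon_t$ is unbounded above with all moments finite, then $\mathcal R^*\le(d_0+\frac12)^{-2\nu}$. Equality holds if $E|\sigma_t|^{-q}<\infty$ for all $0<q<1$, and in particular for Gaussian innovations with $c_0\le c^*(d_0)$.*

*The upper bounds require no knowledge of $c_0$, $d_0$ or $f$ beyond these assumptions.*

**Proof.** The upper bounds follow from Theorems 1 and 2 as $\delta\to0$. For the lower bounds, apply Theorem 3 with Proposition 1 in (a), with Proposition 2(a) and $q=2$ in (b), and with $q\uparrow1$ and Proposition 3 in (c). By (9), the errors in $c$ and $d$ are of smaller order. $\square$

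***Remark 2.*** Under (D), no estimator has error $o_P(\sqrt{V_n})$ at every $a$ in an interval. Otherwise the two errors of the induced test of $a$ against $a-\sqrt{V_n}$, integrated over a smaller interval, would tend to zero. Lemma 4 and Fatou's lemma exclude this. In particular, the $\sqrt n$-limit stated in Corollary 3.8 of Bardet (2023) cannot hold for the intercept with Gaussian innovations.

***Remark 3.*** By (9), $\hat a^2/(1-\hat c^2\sum j^{2\hat d-2})$ estimates $\operatorname{var}X_t$ at the rate $(n\ln^2n)^{1/2-d}$. The sample variance has the rate $n^{1/2-d}$ under the moment condition of Giraitis *et al.* (2000). Its asymptotic efficiency is therefore zero.

## 4. Final remarks

Under (D), the rate $n^{1/2-d}$ can be improved by the factor $(\ln n)^{1-2d}$ and by no more. Both the lower bound and the construction use the exact form $b_j=cj^{d-1}$. The estimators are designed for the asymptotic bounds, and we have not studied their behavior in samples of practical size.

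Two questions about the constant remain open. In the setting of Theorem 4(c), we have verified the condition for equality only for Gaussian innovations and small $c$. Outside this case, the rate and the drop in the constant are proved, but its exact value is not. The constant at the threshold $mc=2^{d-1}$ is also not determined.

## Appendix

Let $\mathcal E_\rho$ be the closed elliptic region with foci $0$ and $1$ whose semi-axes sum to $\rho/2$. We use the following facts (Borwein and Erdélyi (1995)). A polynomial $P$ of degree at most $K$ satisfies $\|P'\|\le2K^2\|P\|$ (Markov) and $|P|\le\rho^K\|P\|$ on $\mathcal E_\rho$ (Bernstein). If $|P|\le1$ on a subset of $[0,1]$ of measure $1-\kappa\ge\frac12$, then $\|P\|\le\exp(CK\sqrt\kappa)$ (Remez).

From Chapter 10 of Olver *et al.* (2010), we use that $\int_0^\infty J_\nu^2(u)\,du/u=1/(2\nu)$ and that $|F_\nu(u)|\le Cu^{-\nu-1/2}$ for $u>0$. Also, $F_\nu$ is the characteristic function of the density proportional to $(1-s^2)^{\nu-1/2}$ on $(-1,1)$.

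**Lemma 1.** *Assume* (A1), (A2) *and* (B). *Let $R_K$ be the Chebyshev partial sum of $R$ of degree $K$ on $[0,1]$, and put $\vartheta_0=(d_0,c_0,a_0+c_0R_K(\cdot,d_0))$.*

(a) *Uniformly in $d\in[d_l,d_u]$, we have $\|R_K\|+\|\partial_dR_K\|=o_P(1)$ and $\sup_{\mathcal E_{1+2/K}}|R-R_K|=O_P(n^{-2})$. The variables $H_t=1+\sup_d(|Y_t(d)|+|Y_t'(d)|)$ satisfy $EH_t^2\le C$.*

(b) *Let $A_t$ be the shifts of an event of positive probability, and let $0<\eta<\frac12$. There is $\gamma>0$ such that, with high probability, the following holds for all admissible $\vartheta$ with $r=|\vartheta-\vartheta_0|\ge1/n$. At $\gamma n$ or more times $t\in(n_0,n]$, the event $A_t$ occurs and*

$$|\sigma_t|\le1/\gamma,\qquad|s_t(\vartheta)-\sigma_t|\le r/\gamma,\qquad|s_t^2(\vartheta)-\sigma_t^2|\ge n^{-\eta}r.$$

**Proof.** (a) On a fixed complex neighborhood of $\mathcal E_{1+\delta}\times[d_l,d_u]$, the series for $R$ has orthogonal analytic terms, and its second moment tends to zero uniformly. By Cauchy's formula, $R$ and $\partial_dR$ are uniformly $o_P(1)$ on that set. Their $k$th Chebyshev coefficients are thus $o_P(1)(1+\delta)^{-k}$, uniformly in $k$. Since $(1+\delta)^{-K}\le n^{-2}$, the first two claims follow. Cauchy's formula also gives the bound for $H_t$.

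(b) Let $\sigma_t(\theta)=a+c\sum_{j\ge1}j^{d-1}X_{t-j}$ on the box $\Theta'=[d_l,d_u]\times[c_l,c_u]\times[-a_u-1,a_u+1]$. For unit vectors $e$, the quotient

$$h_t(\rho,e)=\big(\sigma_t^2(\theta_0+\rho e)-\sigma_t^2\big)/\rho$$

extends continuously to the compact closure of $\{(\rho,e):\rho>0,\ \theta_0+\rho e\in\Theta'\}$. At each point it is a product of two non-zero linear forms. It is therefore almost surely non-zero.

Each point thus has a neighborhood on which $1_{A_t}|h_t|$ is bounded away from zero with positive probability. Take a finite cover and apply the ergodic theorem. For any $\kappa>0$, we find $L$ and $\gamma'$ such that the following event $B_t$ has probability above $1-\kappa/2$: for all $\theta\in\Theta'$,

$$\max_{t<i\le t+L}1_{A_i}|\sigma_i^2(\theta)-\sigma_i^2|\ge\gamma'|\theta-\theta_0|,\qquad\max_{t<i\le t+L}(|\sigma_i(\theta)|+|\nabla\sigma_i(\theta)|)\le1/\gamma'.$$

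Put $p=P-cR_K(\cdot,d)$ and $\theta_t=(d,c,p(x_t))$. By (a), with high probability $|d-d_0|+|c-c_0|+\|p-a_0\|$ lies between $r/2$ and $2r$. By (a) and Markov's polynomial inequality, for $t<i\le t+L$,

$$|s_i(\vartheta)-\sigma_i(\theta_t)|\le CK^2r/n+O_P(n^{-2})=o_P(n^{-\eta}r).$$

Choose $\kappa$ small in terms of $\eta$ and $\delta$. By the Remez inequality, $|p-a_0|\ge n^{-\eta/2}\|p-a_0\|$ on a set of measure at least $\kappa$. This set consists of $O(K)$ intervals, so it contains at least $\kappa n_1-O(K)$ of the points $x_t$. By the ergodic theorem, with high probability $B_t$ holds at $\kappa n_1/3$ or more of them, whatever $\vartheta$ is. Each such $t$ supplies an index $i$ with the required properties, and each $i$ arises at most $L$ times. $\square$

**Lemma 2.** (a) *$W_{d,\lambda}$ extends to functions $h$ analytic on $\mathcal E_{1+2/K}$. The value $W_{d,\lambda}(h)$ and its derivatives in $d$ and $\lambda$ are bounded by $n^{\lambda+o(1)}\sup_{\mathcal E_{1+2/K}}|h|$, locally uniformly in $(d,\lambda)$. For polynomials of degree at most $K$, this supremum is at most $e^2\|h\|$.*

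(b) *Under* (A1) *and* (A2), *$V_n^{-1/2}(W_{d_0,\lambda}(g)-a_0)\xrightarrow{d}N(0,(1-\delta)^{-\nu}\lambda^{-2\nu})$.*

**Proof.** (a) The function $F_\nu$ is even and entire, with $|F_\nu(u)|\le e^{|\operatorname{Im}u|}$. Hence $\Phi$ is analytic off $(-\infty,-1]$ and is bounded there by $e^{\pi\tau/2}=n^\lambda$. The operator

$$(Th)(x)=\int_0^1\{(1-d)h(ux)+uxh'(ux)\}(1-u)^{-d}du$$

multiplies $x^k$ by $k!/(1-d)_k$. Therefore

$$W_{d,\lambda}(h)=\frac1{2\pi i}\oint_{\partial\mathcal E_{1+1/K}}(Th)(x)\,\Phi(-1/x)\,\frac{dx}x.$$

The contour has distance at least $1/(CK^2)$ from $0$ and from $\partial\mathcal E_{1+2/K}$. Cauchy's estimate gives the bound. Differentiation in $d$ or $\lambda$ adds only powers of $\ln n$. The last claim is Bernstein's inequality.

(b) The operator $T$ maps $(1+zx)^{d-1}$ to $(1+zx)^{-1}$. The residue at $x=-1/z$ then gives $W_{d,\lambda}((1+zx)^{d-1})=\Phi(z)$ for $0<z\le1/\delta$. Since $W_{d,\lambda}(1)=1$,

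$$W_{d_0,\lambda}(g)-a_0=c_0\sum_{k\ge n_0}k^{d_0-1}\Phi(n_1/k)X_{n_0-k}.$$

Put $N=n_1\tau^2$ and $y=k/N$. The squared coefficients in the sum, multiplied by $N^{1+\nu}$, converge to $y^{-1-\nu}F_\nu^2(y^{-1/2})$. They are dominated by $C\min(y^{-1-\nu},y^{-1/2})$, because $\operatorname{arsinh}\sqrt z\ge\sqrt z/C$ on $[0,1/\delta]$. The limit has integral

$$2\int_0^\infty u^{2\nu-1}F_\nu^2(u)\,du=4^\nu\Gamma(\nu)\Gamma(\nu+1).$$

Approximate the limit by step functions in $L^1$ and apply the ergodic theorem to $\sigma_t^2$. The sum of the conditional variances is then

$$c_0^2v^2N^{-\nu}4^\nu\Gamma(\nu)\Gamma(\nu+1)(1+o_P(1)).$$

The largest squared coefficient is $o(N^{-\nu})$, so stationarity gives the Lindeberg condition. The martingale central limit theorem applies. $\square$

The next lemma shows that a shift of the unobserved returns can imitate a change of intercept.

**Lemma 3.** *Let $\lambda>0$ and $n'\sim n$. There are numbers $\mu_k$, $k\ge1$, such that*

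$$\max_{0\le t\le n'}\Big|\sum_kb_{t+k}\mu_k-1\Big|\le n^{-\lambda+o(1)},\qquad\sum_k\mu_k^2\sim\frac{v^2\lambda^{2\nu}}{V_n},$$

*and $|\mu_k|\le Cn^{-d}(1+k/n)^{d-1}\ln^2n$.*

**Proof.** For $x\in[0,1]$, the function $G_x(\zeta)=(1+x\sinh^2\zeta)^{d-1}e^{-\zeta^2}$ is even and analytic in $|\operatorname{Im}\zeta|<\pi/2$. For $|\operatorname{Im}\zeta|\le\beta<\pi/2$, we have $|\cosh\zeta|\ge\cos\beta$ and $|\arg\cosh\zeta|\le\beta$. Hence $|1-x+x\cosh^2\zeta|\ge\cos^3\beta$ there.

Let $\tau$ be as in (8), and let $H_\nu^{(1)}$ be the Hankel function. The boundary values of $u^{\nu-1}H_\nu^{(1)}(u)$ from above at $u$ and $-u$ add up to $2u^{\nu-1}J_\nu(u)$. Near zero, this function is equivalent to $-i2^\nu\Gamma(\nu)/(\pi u)$. For $|u|\ge1$ in the upper half-plane, it is $O(e^{-\operatorname{Im}u})$. Multiply by $G_x(u/\tau)$ and move the line of integration to $\operatorname{Im}u=\beta\tau$. The half-residue at zero gives

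$$\frac{2^{1-\nu}}{\Gamma(\nu)}\int_0^\infty u^{\nu-1}J_\nu(u)G_x(u/\tau)\,du=1+O(\tau e^{-\beta\tau}).$$

As $\beta<\pi/2$ is arbitrary, the error is at most $n^{-\lambda+o(1)}$. Substitute $u=\tau\zeta$ and $y=\sinh^{-2}\zeta$. The left side becomes $\int_0^\infty(x+y)^{d-1}\rho(y)\,dy$, where

$$\rho(y)=\frac{(\tau/2)^{2\nu}}{\Gamma(\nu)\Gamma(\nu+1)}\,y^{-d}\zeta^{2\nu-1}\tanh(\zeta)\,e^{-\zeta^2}F_\nu(\tau\zeta).$$

The same substitution and dominated convergence give

$$\int_0^\infty\rho^2\,dy\sim\frac{2(\tau/2)^{2\nu}}{\Gamma(\nu)^2}\int_0^\infty J_\nu^2(u)\frac{du}u=\frac{(\tau/2)^{2\nu}}{\Gamma(\nu)\Gamma(\nu+1)}.$$

All derivatives of $F_\nu$ are bounded on $\mathbb R$, and $y\partial_y=-\frac12\tanh(\zeta)\partial_\zeta$. Hence $|\rho^{(j)}(y)|\le C_j\tau^{j+2}y^{d-1-j}$ for $y\ge1$, and $|\rho^{(j)}(y)|\le C_{j,A}\tau^{j+2}y^A$ for $y\le1$ and every $A$.

Put $\mu_k=c^{-1}n'^{-d}\rho(k/n')$. By the Euler–Maclaurin formula, the Riemann sums for the two integrals above have errors smaller than any power of $1/n$. All three claims follow. $\square$

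**Lemma 4.** *Under the assumptions of Theorem 3, let $\lambda>d-\frac12+1/q$, $h>0$ and $\alpha\sim h\lambda^{-\nu}\sqrt{V_n}$. Then*

$$\liminf_{n\to\infty}\int\sqrt{dP_a\,dP_{a-\alpha}}\ge e^{-h^2/8}.$$

**Proof.** Put $n_*=2\lceil n/\ln n\rceil$ and $n'=n_*+n$. By stationarity, we may place the sample at the times $n_*<t\le n'$. Let $(X,\sigma)$ have intercept $a$. We perturb the innovations before the sample so that the process with intercept $a-\alpha$ generates almost the same sample law.

Fix a small $\eta>0$, and then a large integer $r$. Put $N=\lceil n^{1+\eta}\rceil$ and $M=\lceil n^{1-\eta}\rceil$. Write $\mathbf b=(b_j)$, with $b_j=0$ for $j\le0$, and let $*$ denote convolution.

*Step 1: the desired shift.* By equivalence of norms on polynomials $p$ of degree below $r$, and by duality, there are weights $\chi_j$ ($1\le j\le M$) and $\pi_{ik}$ ($N/2<i\le N<k$) with

$$\sum_j\chi_jp(j)=p(0),\quad|\chi_j|\le\frac CM,\qquad\sum_i\pi_{ik}p(N/i)=p(N/k),\quad|\pi_{ik}|\le\frac CN.$$

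Put $T_{ik}=\pi_{ik}(k/i)^{d-1}$, and $T_{ik}=0$ for $i\le N/2$. Then $\sum_kT_{ik}^2\le C/N$. Taylor's formula for $(1+t/i)^{d-1}$ gives

$$\sum_iT_{ik}b_{t+i}=b_{t+k}+O(k^{d-1}n^{-r\eta}),\qquad0\le t\le n'.$$

For $1\le i\le N$, define

$$\tilde\mu_{-i}=\alpha\Big(\mu_i+\sum_{k>N}T_{ik}\mu_k\Big),\qquad u^0_{-i}=\frac\alpha a\sum_{k>N}T_{ik}X_{-k},$$

and let both sequences vanish at other times. By Lemma 3,

$$\sum\tilde\mu_s^2\to h^2v^2,\qquad\max|\tilde\mu_s|\le M^{-1/2},\qquad\|u_s^0\|_2\le C\alpha N^{-1/2}.$$

Let $D_s^0=-(\alpha/a)X_s$ for $s<-N$, and $D_s^0=\tilde\mu_s+u_s^0$ otherwise. Put $\Delta^0=\mathbf b*D^0-\alpha$. These bounds and Lemma 3 give

$$\max_{-N\le t<0}\|\Delta_t^0\|_2\le n^{d-1/2+\eta},\qquad\Big\|\max_{0\le t\le n'}|\Delta_t^0|\Big\|_2\le n^{d-1/2-\lambda+\eta}.\tag{11}$$

*Step 2: feedback.* Choose a smooth $\varphi$ with compact support in $I$ such that $E\varphi(\varepsilon_0)=0$, $E\varepsilon_0\varphi(\varepsilon_0)=1$ and $E\varphi^2(\varepsilon_0)\le1+\eta$. Then $\psi(x)=f(x)^{-1}\int_x^\infty\varphi f$ is continuously differentiable with compact support in $I$, and $E\psi(\varepsilon_0)=1$.

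Let $\omega_s$ be a compactly supported Lipschitz function of $\sigma_s$ with $E\omega_s\sigma_s=1$ and $E\omega_s^2\le(1+\eta)/v^2$. By (5), the autocovariances of $\omega_s\sigma_s$ and of $\omega_s^2$ at lag $j$ are $O(j^{-\nu/2})$.

Put $D_s=D_s^0$ and $e_s=0$ for $s<-N$. For $-N\le s\le n_*$, define recursively

$$\Delta_s=(\mathbf b*D)_s-\alpha,\qquad\sigma_s'=\sigma_s+\Delta_s,\qquad u_s=u_s^0-(\chi*e)_s,$$

$$U_s=\tilde\mu_s\omega_s\sigma_s'+u_s1\{s\notin\mathcal B\},\qquad D_s=\varepsilon_s\Delta_s+U_s\psi(\varepsilon_s),\qquad e_s=D_s-\tilde\mu_s-u_s.$$

Here a time is called *bad* if $|\sigma_s'|<\kappa:=n^{-\nu/10}$, and $\mathcal B$ consists of the first $\lfloor M/\ln n\rfloor$ bad times. Thus $e$ is the error in delivering the shift, and $u$ compensates for it. With $\tilde{\mathbf b}=\mathbf b-\chi*\mathbf b$, we have

$$D=D^0+e-\chi*e,\qquad\Delta=\Delta^0+\tilde{\mathbf b}*e.$$

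Moreover,

$$e_s=\xi_s+\tilde\mu_s(\omega_s\sigma_s-1)+\tilde\mu_s\omega_s\Delta_s-u_s1\{s\in\mathcal B\},\tag{12}$$

where $\xi_s=\varepsilon_s\Delta_s+U_s(\psi(\varepsilon_s)-1)$ is a martingale difference.

*Step 3: stability.* Let $w_s=\min\{(1+s_+/M)^{r-1},n^\lambda\}$ and $\|z\|_w=\max_{-N\le s\le n_*}w_s\|z_s\|_2$. For large $r$, we have $w_s=n^\lambda$ when $s\ge n_*/2$. Also $w_{s+j}/w_s\le(1+j/M)^{r-1}$.

We have $|\chi*\mathbf b|\le CM^{d-1}$, and Taylor's formula gives $|\tilde b_j|\le Cj^{d-1}(M/j)^r$ for $j>2M$. The two convolutions therefore multiply $\|z\|_w$ by at most the following factors. The last line uses the Cauchy–Schwarz inequality.

| Sequence $z$ | $\chi*z$ | $\tilde{\mathbf b}*z$ |
|---|---|---|
| arbitrary | $C$ | $CM^d$ |
| martingale difference | $CM^{-1/2}$ | $\sqrt b+o(1)$ |
| supported on $\mathcal B$ | $C(\ln n)^{-1/2}$ | $CM^d$ |

By the covariance bound, the convolution of $\chi$ with the second term in (12) has norm at most $CM^{-1/2-\nu/4}$.

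Put $x=\|\Delta\|_w$ and $y=\|u\|_w$. Both are finite, since $\omega$ and $\psi$ are bounded. We have $\|\xi\|_w\le x+CM^{-1/2}(1+x)+Cy$. From (11) and (12),

$$x\le n^{d-1/2+\eta}+(\sqrt b+o(1))x+CM^d(M^{-1/2}+y),$$

$$y\le CM^{-1/2}(x+M^{-\nu/4})+o(y).$$

Since $b<1$ and $d<\frac12$, it follows for small $\eta$ that

$$x+\|\xi\|_w\le Cn^{d-1/2+\eta},\qquad y\le CM^{-1/2-\nu/4},\qquad E\sum u_s^2\le n^{-2\nu/5}.\tag{13}$$

The expected number of bad times is at most $CN(\kappa^q+x^2/\kappa^2)$, which is $o(M/\ln n)$ for small $\eta$. With high probability, $\mathcal B$ thus contains all bad times.

*Step 4: the effect on the sample.* For $n_*<t\le n'$, let $G_t=\sum_{s\le n_*}b_{t-s}D_s-\alpha$. Split $e=e'+e''$ into its parts on $s\le n_*/2$ and on $s>n_*/2$. Then

$$G=\Delta^0+\tilde{\mathbf b}*e'+\mathbf b*\big((e''-\chi*e'')1\{s\le n_*\}\big).$$

The maximum of the second term is $O_P(N(M/n_*)^r)$, which is negligible for large $r$. On $(n_*/2,n_*]$, we have $e''-\chi*e''=\xi+z$ with $\|z_s\|_2\le CM^{-1/2}n^{-\lambda}$. Summing absolute values bounds the maximal contribution of $z$ by $O_P(n^{d-\lambda}M^{-1/2})$.

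The ratio $b_{t-s}/b_{n_*+1-s}$ lies in $[0,1]$ and decreases in $s$. Summation by parts and Doob's inequality bound the maximal contribution of $\xi$ by $O_P(n^{-\lambda}\|\xi\|_w)$. Hence, for small $\eta$,

$$\max_t|G_t|=O_P(n^{d-1/2-\lambda+\eta})=o_P(n^{-1/q}).$$

Since $q\le2$, we have $\sum\sigma_t^{-2}\le(\sum|\sigma_t|^{-q})^{2/q}=O_P(n^{2/q})$. Thus $\sum G_t^2/\sigma_t^2\to0$ in probability.

Let $P'$ be the sample law obtained by adding $G_t$ to the scale of the $t$th observation, given the earlier observations. By (D), the squared Hellinger distance between the conditional laws is at most $CG_t^2/\sigma_t^2$. Switch the modification off just before these bounds sum to more than $\gamma$. The resulting law is within $C\sqrt\gamma$ of the original in total variation. Under the original law, switching off has probability $o(1)$. As $\gamma$ is arbitrary, $\|P'-P_a\|_{TV}\to0$.

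*Step 5: the cost of the perturbation.* When $\mathcal B$ contains all bad times,

$$X_s+D_s=\sigma_s'(\varepsilon_s+\beta_s\psi(\varepsilon_s)),\qquad\beta_s=\tilde\mu_s\omega_s+\frac{u_s}{\sigma_s'}1\{|\sigma_s'|\ge\kappa\}.$$

Thus $X+D$ is the process with intercept $a-\alpha$ driven by $\varepsilon_s'=\varepsilon_s+\beta_s\psi(\varepsilon_s)$, where $\beta_s=0$ for $s<-N$.

By (13) and the covariance bound for $\omega_s^2$, we have $\sum\beta_s^2\to h^2v^2E\omega_0^2$ in probability and $\max|\beta_s|=O_P(n^{-\nu/10})$. Set $\beta_s=0$ from the first time at which $|\beta_s|>n^{-\nu/20}$ or the sum of squares would exceed $(1+\eta)^2h^2$. This rule is predictable and, with high probability, changes nothing.

The map $x\mapsto x+\beta_s\psi(x)$ is now a diffeomorphism. The conditional density of $\varepsilon_s'$ is $f_{\beta_s}$, where $f_\beta=f(1+\beta\varphi+o(\beta))$ uniformly, because $(\psi f)'=-\varphi f$. Hence

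$$\int\sqrt{ff_\beta}=1-(E\varphi^2(\varepsilon_0)+o(1))\beta^2/8.$$

The affinity of two joint laws is at least the pathwise infimum of the product of the conditional affinities. The laws of $\varepsilon'$ and $\varepsilon$ therefore have affinity at least $\exp(-(1+\eta)^3h^2/8)-o(1)$.

Generating the sample with intercept $a-\alpha$ from either sequence cannot decrease this affinity. From $\varepsilon$ we obtain $P_{a-\alpha}$. From $\varepsilon'$ we obtain a law within $o(1)$ of $P'$, and hence of $P_a$, in total variation. Letting $\eta\to0$ completes the proof. $\square$
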